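\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\cd}{\mathcal{D}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\arcsinh}{\mathrm{arcsinh}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
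\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Deep Networks Learn Deep Circuits from a Few Generic Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study learning from a teacher who computes with an arbitrary circuit of $N$ neurons and knows nothing about its structure. Each label is a noisy linear readout of all the neurons, and we assume only that the readout weights are slightly random. We show that $3r$ such labels suffice for a deep network, trained layer by layer with SGD and PCA, to learn \emph{every} circuit of depth $r$ and fan-in two, under \emph{every} input distribution, in time $N^{O(r^2)}$. In particular, all circuits of polylogarithmic depth, including cryptographic ones, are learnable in quasi-polynomial time from polylogarithmically many labels, with one bit of supervision per example. The labels need not form a hierarchy, and all of them may be almost equal to the output of the circuit. Earlier results of this kind use at least one label per neuron.

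We also determine when depth has to affect the exponent of the running time. With $N$ labels, circuits of any depth are learnable in polynomial time. With $N^{1-a}$ labels, for any constant $a>0$, this is impossible at depth $\omega(\log N)$ under the decisional Diffie--Hellman assumption.
\end{abstract}

\tableofcontents

\section{Introduction}

Learning theory has to account for an awkward fact. The functions that we wish to learn are computed by deep circuits, circuits of logarithmic depth are already hard to learn under cryptographic assumptions \cite{KV,NR}, and yet deep learning works. Some feature of real supervision must be missing from the worst case.

Daniely \cite{Daniely} proposed that this feature is the teacher. Labels are produced by a brain, so they carry traces of its computation. He proved that layerwise SGD on residual networks learns any collection of labels that forms a \emph{hierarchy}, meaning that each label is a simple function of the input or of simpler labels. He then showed that a hierarchy emerges if the teacher supplies enough random majorities of the neurons in each layer of the brain. Such a teacher is very generous. There are more labels than neurons, every example carries all of them, and together they determine the whole state of the brain. Moreover, each label looks at a single layer. Extending this justification to other ``partially aware'' teachers is posed in \cite{Daniely} as an open problem.

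The case of most interest is the opposite one, as people have far fewer words than neurons and cannot sort their neurons by depth. In this case no neuron can be decoded from the labels, and no label has to be simple. The learner must find the intermediate representation by itself. In this paper we show that it can, and that the number of labels it needs is governed by the \emph{depth} of the brain rather than by its size.

Our brain is an arbitrary circuit with $N$ neurons, depth $r$ and fan-in two, or more generally an arbitrary network of bounded quadratic neurons. The input distribution is arbitrary. The conditional mean of each label is a linear combination of all the neurons. Its weights are chosen adversarially and then perturbed by an inverse polynomial amount, once, before learning starts. An example shows one label, which may be a single noisy bit. Our results are as follows.

\begin{center}
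\begin{tabular}{l|l|l|l}
Number of labels & Depth & Time & \\ \hline
$3r$ & $r$ & $N^{O(r^2)}$ & Theorem \ref{thm:main}\\
$N$ & any & $\poly(N)$ & Theorem \ref{thm:many}\\
at most $N^{1-a}$ & $\omega(\log N)$ & superpolynomial, assuming DDH & Theorem \ref{thm:lower}
\end{tabular}
\end{center}

The first row is the main result. To see what it says, let the circuit compute a pseudorandom function in logarithmic depth. Correct labels are then useless, even for an algorithm that runs in time $2^{N^{c}}$ for a small constant $c$, if the function is subexponentially secure. Now let $O(\log N)$ annotators label the data. Each is right $99.9\%$ of the time, and each has an individual bias in how the rare mistakes depend on the neurons. Then the function is learnable in quasi-polynomial time. For comparison, without such help no distribution-free algorithm running in time $2^{o(d)}$ is known even for AND/OR circuits of depth three on $d$ variables \cite{CFPS}.

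The other two rows locate the number of labels needed for polynomial time learning at all depths: it is $N^{1-o(1)}$. They also address the question of \cite{Daniely} for random majorities that mix all the layers. Polynomially many of them make any brain learnable, while $N^{1-a}$ of them do not. Under a subexponential assumption the lower bound becomes $2^{\Omega(r)}$, so the exponent in the first row is optimal up to a polynomial for $\omega(\log N)\le r\le N^{c}$.

The proof of the main result rests on a simple principle: \emph{a regularized layer that is fitted to a generic sum of features learns to represent each summand that it could have expressed}. Indeed, the correlation of the residual with such a summand is tiny, whatever its weight in the sum. On the other hand, the derivative of this correlation with respect to the weight is at least the squared distance from the summand to the tangent space of the fitted layer. A function that stays tiny cannot have a large derivative on average. The argument needs no incoherence or identifiability, and it is unaffected by the deeper neurons in the sum, which the layer cannot express.

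\paragraph{Related Work}
Rivest and Sloan \cite{RS} showed that circuits are learnable from a teacher who labels every gate. We borrow their idea of abstaining on a few inputs in order to control the propagation of errors. Results on learning with a chain of thought \cite{Wies,Malach} also supervise every step of the computation; see \cite{Joshi} for the case of several teachers. The brain dump theorem of \cite{Daniely} replaces the gates by random majorities from which they can be reconstructed.

Without intermediate labels, hierarchical learning has been proved for staircase functions \cite{Abbe}, for certain deep quadratic networks \cite{AZL}, and for random hierarchy models \cite{Ren}. These works use a single label, and in this respect ask for less than we do, but they restrict both the target and the input distribution. The closest is that of Allen-Zhu and Li \cite{AZL}, where the label also sums over the layers of a quadratic network. There the depth is below $\log\log d$, the weights are well conditioned, and deeper layers contribute much less to the label. Ren et al.\ \cite{Ren} explain layerwise learning through conditions that include a clean signal at each level and identifiable features. Neither needs to hold in our setting.

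Our model is an instance of smoothed analysis \cite{ST}. Freund et al.\ \cite{Freund} studied automata in a similar spirit, with worst case transitions and random outputs. Daniely, Srebro and Vardi \cite{DSV} showed that ReLU networks of depth three remain hard to learn when their weights are perturbed; there the output reads only the last hidden layer.

Our network is a variant of the RedEx architecture of Daniely, Schain and Yehudai \cite{RedEx}, which builds on \cite{LSS}. Layerwise fitting of quadratic forms with a trace penalty, the extraction of the square root of the fitted matrix, and the suggestion to follow it by PCA all appear there. The principle above is related to the isolation argument of Beier and V\"ocking \cite{BV}, and to the fact that the derivative of the Lasso fit is the projection on its active features \cite{TT}. Our lower bound adapts ideas from leakage-resilient cryptography: bounded leakage from each step of a tree computation \cite{DP}, and chains of lossy functions \cite{BHK}.

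\section{Notation and Preliminaries}

Throughout, $\cd$ is a distribution on $\cx\subseteq[-1,1]^d$. For functions on $\cx$, the symbols $\inner{\cdot,\cdot}$ and $\|\cdot\|$ refer to $L^2(\cd)$. The span of $\phi:\cx\to\reals^D$ is the span of its coordinates. For a matrix $A$ we write $\|A\|$, $\|A\|_F$ and $\|A\|_\tr$ for the spectral, Frobenius and trace norms. We identify $\bu\otimes\bv$ with $\bu\bv^\top$, so that $\inner{Z,\bu\otimes \bv}=\bu^\top Z\bv$. A function on $\reals$ acts on symmetric matrices through their eigenvalues. Running times of our algorithms count operations on real numbers, and an eigendecomposition has polynomial cost.

\subsection{Stochastic Gradient Descent}

\begin{fact}[{\cite[Lemma 1]{RSS}}]\label{fact:sgd}
Let $F$ be $\mu$-strongly convex on a closed convex set, with minimizer $\bv^*$. If unbiased gradient estimates have norm at most $G$, then the $m$'th iterate of projected SGD with step sizes $1/(\mu t)$ satisfies $\E\|\bv_m-\bv^*\|^2\le 4G^2/(\mu^2m)$.
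\end{fact}

\subsection{A Smooth Trace Penalty}

For symmetric $D\times D$ matrices we use the spectral hypentropy of Ghai, Hazan and Singer \cite{GHS}. Let
\[
\Lambda(t)=\int_0^t\arcsinh(Du)\,du,\qquad s(t)=\sqrt{t^2+D^{-2}},\qquad \cR(A)=\tr\,\Lambda(A).
\]
Note that $\cR(0)=0$ and $\Lambda''=1/s$.

\begin{fact}\label{fact:reg}
Let $A,B$ be symmetric $D\times D$ matrices.
\begin{enumerate}
\item $\|A\|_\tr\le \tr\, s(A)\le \cR(A)+2$.
\item $\nabla\cR(A)=\arcsinh(DA)$.
\item In an orthonormal basis in which $A=\mathrm{diag}(\lambda_1,\ldots,\lambda_D)$ we have
$\nabla^2\cR(A)[B,B]\ge\sum_{a,b}\frac{B_{ab}^2}{s(\lambda_a)+s(\lambda_b)}$.
\item If $\|A-B\|_F\le 1/D$ then $s(A)\preceq 2s(B)$.
\end{enumerate}
\end{fact}
\begin{proof}
We have $\Lambda(t)=\max_u\left(ut-\frac{\cosh u-1}{D}\right)\ge |t|-\frac1D$ and $|t|\le s(t)\le|t|+\frac1D$. This gives the first item. The second is the usual formula for the gradient of a trace function. By the Daleckii--Krein formula \cite[Theorem V.3.3]{Bhatia}, the Hessian is $\sum_{a,b}\gamma_{ab}B_{ab}^2$, where $\gamma_{ab}$ is the average of $\Lambda''$ between $\lambda_a$ and $\lambda_b$. Since $s$ is convex, it is at most $s(\lambda_a)+s(\lambda_b)$ on that interval, which gives the third item. Finally, let $(\lambda_a,\bu_a)$ and $(\mu_b,\bv_b)$ be the eigenpairs of $A$ and $B$. As $s$ is $1$-Lipschitz,
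\[
\|s(A)-s(B)\|_F^2=\sum_{a,b}(s(\lambda_a)-s(\mu_b))^2\inner{\bu_a,\bv_b}^2\le\|A-B\|_F^2 .
\]
Hence $s(A)\preceq s(B)+I/D\preceq 2s(B)$.
\end{proof}

\section{The Teacher Model}

\begin{definition}[brain]\label{def:brain}
An $(N,r,M)$-brain, for $M\ge1$, is a sequence of neurons $\bg=(g_1,\ldots,g_N):\cx\to[-1,1]^N$ for which there are sets $I_0\subsetneq I_1\subsetneq\ldots\subsetneq I_r=[N]$ with the following properties. The neurons in $I_0$ are the constant $1$ and the $d$ coordinates of the input. For $\ell\ge1$ and $i\in I_\ell$,
\begin{equation}\label{eq:brain}
g_i=\sum_{a,b\in I_{\ell-1}}c^i_{ab}\,g_ag_b\qquad\text{with}\qquad\sum_{a,b}|c^i_{ab}|\le M .
\end{equation}
A \emph{Boolean brain of fan-in $K$} is defined in the same way, except that $\cx\subseteq\{\pm1\}^d$ and each neuron in $I_\ell$ is a $\{\pm1\}$-valued function of at most $K$ neurons in $I_{\ell-1}$.
\end{definition}

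We always have $r\le N$. By Fourier expansion, a Boolean brain of fan-in two is an $(N,r,2)$-brain.

\begin{definition}[generic labels]\label{def:labels}
The teacher has a target label $y_0$ and auxiliary labels $y_1,\ldots,y_n$. The label $y_j$ is a random variable in $[-1,1]$ whose law depends only on $\x$ and on a weight vector $\bw^j$ with $\|\bw^j\|_1\le1$, and
\[
\E[y_j\mid\x]=f_j(\x):=\inner{\bw^j,\bg(\x)} .
\]
For $0<\sigma\le1$, the auxiliary labels are \emph{$\sigma$-generic} if the entries of $\bw^1,\ldots,\bw^n$ are independent and each has density at most $1/\sigma$. The vector $\bw^0$ is arbitrary.
\end{definition}

The brain and $\cd$ are fixed first, and then the weights are drawn once. The learner receives i.i.d.\ examples $(\x,j,y_j)$, where $\x\sim\cd$ and $j$ is independent and uniform in $\{0,\ldots,n\}$. It knows only the parameters $N,r,M,\sigma,n$, and it seeks $\hat f$ with $\|\hat f-f_0\|^2\le\epsilon$. When $f_0$ is Boolean, $\sign(\hat f)$ then has error at most $\epsilon$. Some assumption on the weights is necessary, as otherwise all the labels could be copies of the target.

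\begin{example}[annotators]\label{ex:annot}
Let the brain be Boolean, let $y_0=g_N(\x)$, and fix $0<\eta\le1$. Annotator $j$ has a personal vector $\bu^j$, drawn uniformly from $[-1,1]^N$. With probability $1-\eta$ the annotator reports $g_N(\x)$. Otherwise the annotator is distracted by a uniformly chosen neuron $i$, and reports $g_i(\x)$ times a random sign of mean $u^j_i$. The learner is told neither which case occurred nor $i$. Here $f_j=(1-\eta)g_N+\frac{\eta}{N}\inner{\bu^j,\bg}$, so the labels are $(2\eta/N)$-generic. On every input, each of them equals the target with probability at least $1-\eta$.
\end{example}

\begin{example}[larger fan-in]\label{ex:fanin}
Take a Boolean brain of fan-in $K\ge2$, as in \cite{Daniely}, and regard every product of at most $K$ neurons as a neuron. The result is a brain of size at most $N^K$ and depth $O(r\log K)$, with $M=2^{K/2}$. Its generic labels are polynomials of degree $K$ in the original neurons, with perturbed coefficients.
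\end{example}

\subsection{Brains of Polynomial Depth}

Before turning to the main result, we state the two theorems that determine how many labels are needed for polynomial time. They also cover \emph{random majorities} of a Boolean brain. By this we mean labels $y_j=\sign\inner{\bw^j,\bg(\x)}$, where $\bw^1,\ldots,\bw^n$ are independent standard Gaussian vectors in $\reals^N$.

\begin{theorem}\label{thm:many}
Fix $K$. For every $\cd$ and every Boolean brain of fan-in $K$, size $N$ and any depth, a function $\hat f$ with $\|\hat f-f_0\|^2\le\epsilon$ can be found w.p.\ $1-\epsilon$
\begin{enumerate}
\item in time $\poly(N,1/\sigma,1/\epsilon)$, given $n=N$ labels that are $\sigma$-generic;
\item in time $\poly(N,1/\epsilon)$, given a sufficiently large number $n=\poly(N,1/\epsilon)$ of random majorities, if each example carries all the labels.
\end{enumerate}
\end{theorem}

The lower bound uses the lossy functions of Peikert and Waters \cite{PW}, without the trapdoor.

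\begin{assumption}\label{ass:lossy}
For $b=\kappa^4$ and some $b'=\poly(\kappa)$, there are two efficiently samplable distributions, $\mathsf{Inj}$ and $\mathsf{Los}$, on circuits $F:\{0,1\}^b\to\{0,1\}^{b'}$ of fan-in two and depth $O(\log\kappa)$. Circuits from $\mathsf{Inj}$ are injective, circuits from $\mathsf{Los}$ take at most $2^\kappa$ values, and circuits of size $\poly(\kappa)$ distinguish the two distributions with advantage $\kappa^{-\omega(1)}$. The \emph{subexponential form} requires that for some $0<c_0\le\frac12$, circuits of size $2^{\kappa^{c_0}}$ have advantage at most $2^{-\kappa^{c_0}}$.
\end{assumption}

This follows from the decisional Diffie--Hellman (DDH) assumption, in its corresponding form, for a subgroup of prime order $p\le2^\kappa$ of the multiplicative group modulo a prime \cite{PW,FGKRS}. One takes $F(\bk)=h^{A\bk}$, where $h$ is a generator and $A\in\mathbb{Z}_p^{b\times b}$ is a random matrix of rank $b$ or of rank one. Each output is a product of hardwired residues $h^{A_{ij}}$, so it is computable in logarithmic depth \cite{BCH}.

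\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{ass:lossy} holds, and fix $a>0$ and $r=r(N)=\omega(\log N)$. Let $\cd$ be uniform on $\{\pm1\}^d$ and let $y_0=g_N(\x)$. Let there be $n\le N^{1-a}$ auxiliary labels. They may be random majorities, or generic $\{\pm1\}$-valued labels that are independent given $\x$ and have weights uniform in $[-1/N,1/N]$. For every polynomial time learner and infinitely many $N$, there is a Boolean brain of fan-in two, size $N$ and depth at most $r$ on which the expected classification error is at least $\frac12-o(1)$. This holds even if each example carries all the labels.

Under the subexponential form of the assumption there is $c>0$ such that, for $r\le N^c$, the same holds for learners that run in time $2^{cr}$.
\end{theorem}

As usual, the running time includes the evaluation of the hypothesis. Theorems \ref{thm:many} and \ref{thm:lower} are proved in Sections \ref{sec:many} and \ref{sec:lower}.

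\section{Algorithm and Main Result}

Fix $0<\epsilon\le1$ and let
\[
Q=\frac{100NM}{\sigma\epsilon},\qquad \alpha=Q^{-10r},\qquad\tau=\alpha^2 .
\]
The network has $r$ layers. A layer receives a representation $\phi(\x)$, forms the products $P\phi(\x)\otimes\phi(\x)$ for a trained matrix $P$, and whitens them. It also outputs zero on a few inputs whose activations are atypically large. We denote by $\cx_\ell$ the set of inputs that survive the first $\ell$ layers.

\begin{algorithm}\label{alg:main}
Let $\phi^0(\x)=(1,\x)/\sqrt{d+1}$ and $\cx_0=\cx$. For $\ell=1,\ldots,r$, write $\phi=\phi^{\ell-1}:\cx\to\reals^D$ and do the following. Each estimate uses $\poly(D/\alpha)$ fresh examples of the relevant label.
\begin{enumerate}
\item \emph{Fit.} Run projected SGD on
\[
\tfrac12\E\left(y_{3\ell-2}-\phi(\x)^\top A\phi(\x)\right)^2+\tau\cR(A)
\]
over symmetric $A$ with $\|A\|_F\le1/\tau$. Let $\hat A$ be the result and let $\hat P=s(\hat A)^{1/2}$.
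\item \emph{Expand.} Let $\cx'=\{\x\in\cx_{\ell-1}:\|\hat P\phi(\x)\|^2\le\alpha^{-3}\}$ and $\z=1_{\cx'}\cdot\hat P\phi\otimes\phi$.
\item \emph{Whiten.} Let $\hat\Sigma$ be the empirical second moment matrix of $\z$, and let $(\lambda_k,\bu_k)_{k\le D'}$ be its eigenpairs with $\lambda_k\ge2\tau$. Halt unless $1\le D'\le\alpha^{-5}D$. Define $\psi:\cx\to\reals^{D'}$ by $\psi_k=\inner{\bu_k,\z}/\sqrt{2\lambda_k}$.
\item \emph{Filter.} Fit linear functions $\hat p,\hat p'$ of $\psi$ to $y_{3\ell-1},y_{3\ell}$, by projected SGD on the square loss over the ball of radius $2$. Let
\[
\cx_\ell=\left\{\x\in\cx':|\hat p(\x)|\le Q,\;|\hat p'(\x)|\le Q,\;\|\psi(\x)\|^2\le D'/\alpha\right\},\qquad\phi^\ell=1_{\cx_\ell}\cdot\psi .
\]
\end{enumerate}
Finally, fit a linear function $\hat f$ of the last $\psi$ to $y_0$, as in step 4, and output it.
\end{algorithm}

\begin{theorem}[Main]\label{thm:main}
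Let $\cd$ be any distribution, let $\bg$ be any $(N,r,M)$-brain, and suppose that there are $n=3r$ auxiliary labels which are $\sigma$-generic. Then, w.p.\ $1-\epsilon$ over the weights and the examples, Algorithm \ref{alg:main} outputs $\hat f$ with $\|\hat f-f_0\|^2\le\epsilon$. The size of the network, the number of examples and the running time are
\[
\left(\frac{NM}{\sigma\epsilon}\right)^{O(r^2)} .
\]
\end{theorem}

\begin{corollary}
Under every distribution, every Boolean circuit of fan-in two, size $N$ and depth $O(\log^kN)$ is learnable to error $\epsilon$ in time $(N/(\eta\epsilon))^{O(\log^{2k}N)}$, given $O(\log^kN)$ annotators as in Example \ref{ex:annot}.
\end{corollary}

\section{Proof of Theorem \ref{thm:main}: Learning the Neurons from Their Sum}

We will show by induction that the span of $\phi^\ell$ nearly contains every neuron in $I_\ell$. By \eqref{eq:brain}, the features $\phi\otimes\phi$ would carry this property to the next level. However, they square the width, and after $r$ layers it would be $d^{2^r}$. The features $P\phi\otimes\phi$ only multiply the effective width by a factor that does not depend on $D$, because $P$ has bounded Frobenius norm. Our task is to show that they lose nothing.

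It is important that $P$ is applied on one side only. Suppose that the new neurons are $hu_1,\ldots,hu_k$, where $h$ and the $u_i$ lie in the span of $\phi$. The label then contains the single product $h\cdot\sum_iw_iu_i$, which does not reveal the functions $u_i$. Still, all the new neurons are products of $h$ with elements of the span.

The induction hypothesis controls fourth moments as well, since errors are multiplied in the next layer.

\begin{definition}
A map $\phi:\cx\to\reals^D$ that vanishes outside $\cx_\ell$ is a \emph{$\delta$-representation of level $\ell$} if $\E\phi\phi^\top\preceq I$, if $\|\phi(\x)\|^2\le D/\alpha$ for all $\x$, and if there are vectors $(\bv_i)_{i\in I_\ell}$ with $\|\bv_i\|^2\le Q$ such that
\[
\sum_{i\in I_\ell}\E\left[e_i^2+e_i^4\right]\le\delta\qquad\text{for}\qquad e_i=\inner{\bv_i,\phi}-g_i1_{\cx_\ell}.
\]
\end{definition}

\begin{lemma}\label{lem:layer}
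Condition on the first $\ell-1$ layers. Suppose that $\phi^{\ell-1}$ is a $\delta$-representation of level $\ell-1$, of width $D\le N\alpha^{-5r}$, and let $\delta'=Q^8(\delta+\alpha)$. Then w.p.\ $1-6/Q$ the following hold.
\begin{enumerate}
\item $D'\le\alpha^{-5}D$ and $\cd(\cx_{\ell-1}\setminus\cx_\ell)\le9/Q^2$.
\item $\frac14I\preceq\E\psi\psi^\top\preceq I$ and $\sup_\x\|\psi(\x)\|^2\le\alpha^{-6}D$. For every $i\in I_\ell$, the squared distance from $g_i1_{\cx'}$ to the span of $\psi$ is at most $\delta'$.
\item $\phi^\ell$ is a $\delta'$-representation of level $\ell$.
\end{enumerate}
\end{lemma}

We first deduce the theorem from this lemma.

\begin{proof} (of Theorem \ref{thm:main})
The map $\phi^0$ is a $0$-representation of level $0$, of width $d+1\le N$. Let $\delta_0=0$ and $\delta_\ell=Q^8(\delta_{\ell-1}+\alpha)$. Then $\delta_\ell+\alpha\le Q^{9\ell}\alpha\le1/Q$ for $\ell\le r$. Apply Lemma \ref{lem:layer} $r$ times. W.p.\ $1-6r/Q$, all widths are at most $N\alpha^{-5r}=Q^{O(r^2)}$, and the discarded inputs have mass at most $9r/Q^2\le1/Q$. No width is zero, since the constant neuron is approximated.

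By the second item of the lemma, every neuron is within distance $\sqrt{2/Q}$ of the span of the last $\psi$. Since $\|\bw^0\|_1\le1$, so is $f_0$. The final regression is $\frac14$-strongly convex and its minimizer has norm at most $2$. By Fact \ref{fact:sgd}, w.p.\ $1-1/Q$ it finds the projection of $f_0$ on this span up to error $\alpha$. Thus $\|\hat f-f_0\|^2\le(\sqrt{2/Q}+\alpha)^2\le\epsilon$.

A sample of size $Q^{O(r^2)}$ contains enough examples of each label w.p.\ $1-1/Q$, and all computations are polynomial in this size. The total probability of failure is at most $(6r+2)/Q\le\epsilon$.
\end{proof}

The main step toward Lemma \ref{lem:layer} is the principle from the introduction. Fix a bounded map $\phi:\cx\to\reals^D$ and write $q_A=\phi^\top A\phi$. For $f\in L^2(\cd)$ let
\[
A(f)=\mathop{\mathrm{argmin}}_{A=A^\top}\;\tfrac12\|f-q_A\|^2+\tau\cR(A),\qquad P(f)=s(A(f))^{1/2}.
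\]
By Fact \ref{fact:reg} the objective is coercive and strictly convex, so $A(f)$ is well defined. If $\|f\|\le1$, comparison with $A=0$ gives $\cR(A(f))\le1/(2\tau)$. As $\tau\le1/4$, we get
\begin{equation}\label{eq:trace}
\|A(f)\|_\tr\le\tr\,s(A(f))\le1/\tau .
\end{equation}
We measure how well the features learned from $f$ represent another function $g$ by
\[
\Delta(g\mid f)=\min_{Z\in\reals^{D\times D}}\;\left\|g-\inner{Z,P(f)\phi\otimes\phi}\right\|^2+\frac\tau2\|Z\|_F^2 .
\]

\begin{lemma}\label{lem:key}
Let $f,g\in L^2(\cd)$, and let $J$ be a compact interval such that $\|f+tg\|\le1$ for all $t\in J$. Then for every symmetric matrix $C$,
\[
\int_J\Delta(g\mid f+tg)\,dt\;\le\;|J|\cdot\|g-q_C\|^2+4\tau\ln(3D/\tau)\,\|C\|_\tr .
\]
\end{lemma}

Note that nothing is assumed about $f$ beyond the bound on the norm.

\begin{proof}
Write $A=A(f+tg)$ and let $\rho=f+tg-q_A$ be the residual. Both are functions of $t$, and a dot denotes the derivative in $t$. The optimality condition for $A$ says that for every symmetric $B$,
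\begin{equation}\label{eq:opt}
\inner{\rho,q_B}=\tau\inner{\arcsinh(DA),B}.
\end{equation}
By \eqref{eq:trace} we have $\|\arcsinh(DA)\|\le\ln(3D/\tau)$. Hence, for all $t\in J$,
\begin{equation}\label{eq:small}
|\inner{\rho,q_C}|\le\tau\ln(3D/\tau)\|C\|_\tr .
\end{equation}
The objective is smooth with a positive definite Hessian, so $A$ is continuously differentiable in $t$ by the implicit function theorem. We have $\dot\rho=g-q_{\dot A}$. Differentiating \eqref{eq:opt} and then substituting $B=\dot A$ gives $\inner{\dot\rho,q_{\dot A}}=\tau H$, where $H=\nabla^2\cR(A)[\dot A,\dot A]\ge0$. Therefore
\[
\|\dot\rho\|^2+\tau H=\inner{\dot\rho,g}\le\inner{\dot\rho,q_C}+\tfrac12\|\dot\rho\|^2+\tfrac12\|g-q_C\|^2 ,
\]
and so
\begin{equation}\label{eq:energy}
\|g-q_{\dot A}\|^2+\tau H\le2\frac{d}{dt}\inner{\rho,q_C}+\|g-q_C\|^2 .
\end{equation}
We claim that the left hand side is at least $\Delta(g\mid f+tg)$. Work in an orthonormal eigenbasis of $A$, in which $P=P(f+tg)=\mathrm{diag}(\sqrt{s_1},\ldots,\sqrt{s_D})$ for $s_a=s(\lambda_a)$. Define
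\[
Z_{ab}=\frac{2\sqrt{s_a}}{s_a+s_b}\dot A_{ab}.
\]
Then $(PZ)_{ab}+(PZ)_{ba}=2\dot A_{ab}$, so $\inner{Z,P\phi\otimes\phi}=\phi^\top PZ\phi=q_{\dot A}$. Also, by the symmetry of $\dot A$ and Fact \ref{fact:reg},
\[
\|Z\|_F^2=\sum_{a,b}\frac{4s_a\dot A_{ab}^2}{(s_a+s_b)^2}=\sum_{a,b}\frac{2\dot A_{ab}^2}{s_a+s_b}\le2H .
\]
This proves the claim. The lemma follows by integrating \eqref{eq:energy} over $J$ and using \eqref{eq:small} at the two endpoints.
\end{proof}

It remains to follow one layer through the four steps of the algorithm.

\begin{proof} (of Lemma \ref{lem:layer})
The first $\ell-1$ layers use only the labels $1,\ldots,3\ell-3$. Hence the conditioning does not affect the law of $\bw^{3\ell-2},\bw^{3\ell-1},\bw^{3\ell}$. In this proof we replace every $g_i$ by $g_i1_{\cx_{\ell-1}}$. This preserves \eqref{eq:brain}. It changes no minimizer in steps 1 and 4, because all the features vanish outside $\cx_{\ell-1}$. Likewise, replacing a label by its conditional mean changes a square loss only by a constant.

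\emph{Step 1.} Let $\bv_a,e_a$ witness that $\phi$ is a $\delta$-representation. For $i\in I_\ell$ let $C_i$ be the symmetric part of $\sum_{a,b}c^i_{ab}\bv_a\bv_b^\top$. Then $\|C_i\|_\tr\le MQ$ and
\[
q_{C_i}-g_i=\sum_{a,b}c^i_{ab}\left(e_ag_b+g_ae_b+e_ae_b\right).
\]
Since $|g_a|\le1$ and $\|e_ae_b\|^2\le\sqrt{\E e_a^4\,\E e_b^4}\le\delta$, we get $\|q_{C_i}-g_i\|^2\le9M^2\delta$. The bound on $D$ gives $\ln(3D/\tau)\le(5r+3)\ln(1/\alpha)\le1/\alpha$, so $\tau\ln(3D/\tau)\le\alpha$.

Write $\bw=\bw^{3\ell-2}$, $f=\inner{\bw,\bg}$ and $\Delta_i=\Delta(g_i\mid f)$. Condition on all the entries of $\bw$ except $w_i$. Then $w_i$ has density at most $1/\sigma$ on $J=\{t:|t|\le1-\sum_{k\ne i}|w_k|\}$. As $\Delta\ge0$, Lemma \ref{lem:key} gives
\[
\E_\bw\Delta_i\le\frac{18M^2\delta+4\alpha MQ}{\sigma}\le\frac{Q^2(\delta+\alpha)}{N}.
\]
By Markov's inequality, w.p.\ $1-1/Q$,
\begin{equation}\label{eq:delta}
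\sum_{i\in I_\ell}\Delta_i\le Q^3(\delta+\alpha).
\end{equation}

Let $A=A(f)$ and $P=P(f)$. By \eqref{eq:trace}, $A$ lies in the ball on which SGD runs. On this ball the objective is $(\tau^2/4)$-strongly convex by Fact \ref{fact:reg}, and the stochastic gradients $(q_B(\x)-y)\phi(\x)\phi(\x)^\top+\tau\,\arcsinh(DB)$ at a point $B$ have norm $\poly(D/\alpha)$. By Fact \ref{fact:sgd}, w.p.\ $1-1/Q$ we have $\|\hat A-A\|_F\le1/D$. Then $P^2\preceq2\hat P^2$ and $\hat P^2\preceq2P^2$. In particular, $\tr\,\hat P^2\le2/\tau$ and $\|\hat P^{-1}P\|^2\le2$.

Let $Z_i$ attain the minimum that defines $\Delta_i$, and let $\hat Z_i=\hat P^{-1}PZ_i$. Then
\begin{equation}\label{eq:Z}
\inner{\hat Z_i,\hat P\phi\otimes\phi}=\inner{Z_i,P\phi\otimes\phi}\qquad\text{and}\qquad\|\hat Z_i\|_F^2\le2\|Z_i\|_F^2 .
\end{equation}

\emph{Step 2.} Since $\E\|\hat P\phi(\x)\|^2\le\tr\,\hat P^2\le2\alpha^{-2}$, we have $\cd(\cx_{\ell-1}\setminus\cx')\le2\alpha$. The matrix $\Sigma=\E\z\z^\top$ satisfies $\tr\,\Sigma\le\alpha^{-3}\E\|\phi(\x)\|^2\le\alpha^{-3}D$. Also, $\|\z(\x)\|^2\le\alpha^{-4}D$ for all $\x$.

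\emph{Step 3.} With $m$ examples, $\E\|\hat\Sigma-\Sigma\|_F^2\le(\alpha^{-4}D)^2/m$. Hence $\|\hat\Sigma-\Sigma\|\le\tau$ w.p.\ $1-1/Q$. In this case $\Sigma$ has at least $D'$ eigenvalues of size at least $\tau$, so $D'\le\tr\,\Sigma/\tau\le\alpha^{-5}D$. Moreover, $\|\E\psi\psi^\top-\frac12I\|\le\frac14$ and $\|\psi(\x)\|^2\le\|\z(\x)\|^2/(4\tau)\le\alpha^{-6}D$.

For \emph{every} $i\in[N]$, let $h_i=\inner{\bv_i',\psi}$ be the orthogonal projection of $g_i$ on the span of $\psi$. It is also the projection of $g_i1_{\cx'}$. Since $\|h_i\|\le1$ we have $\|\bv'_i\|\le2$. Let $e'_i=h_i-g_i1_{\cx'}$.

Now fix $i\in I_\ell$, and let $Y$ be the component of $\hat Z_i$ orthogonal to $\bu_1,\ldots,\bu_{D'}$. The function $\langle\hat Z_i-Y,\z\rangle$ lies in the span of $\psi$, and $\E\inner{Y,\z}^2\le3\tau\|Y\|_F^2$. By \eqref{eq:Z},
\begin{equation}\label{eq:proj}
\|e'_i\|^2\le2\left\|g_i-\inner{Z_i,P\phi\otimes\phi}\right\|^2+12\tau\|Z_i\|_F^2\le24\Delta_i .
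\end{equation}
Together with \eqref{eq:delta}, this proves the second item.

\emph{Step 4.} The two regressions are $\frac14$-strongly convex. Their solutions are the projections
\[
p=\sum_{k=1}^Nw^{3\ell-1}_kh_k\qquad\text{and}\qquad p'=\sum_{k=1}^Nw^{3\ell}_kh_k ,
\]
whose coefficient vectors have norm at most $2$. By Fact \ref{fact:sgd} and the bound on $\|\psi(\x)\|$, w.p.\ $1-2/Q$ we have $|\hat p-p|\le\alpha$ and $|\hat p'-p'|\le\alpha$ everywhere. Since $\|p\|,\|p'\|\le1$ and $\E\|\psi(\x)\|^2\le D'$, Markov's inequality gives $\cd(\cx'\setminus\cx_\ell)\le8/Q^2+\alpha$. As $3\alpha\le1/Q^2$, the first item follows.

Finally, we show that the filter removes the large errors of all the neurons, although it looks at just two combinations of them. We have
\[
\cx_\ell\subseteq\cx'':=\{\x\in\cx':|p(\x)|\le2Q,\;|p'(\x)|\le2Q\}.
\]
The functions $h_k$ are independent of $\bw^{3\ell-1}$ and $\bw^{3\ell}$. Fix $i$ and $\x$ with $|e'_i(\x)|\ge2$, so that $|h_i(\x)|\ge|e_i'(\x)|/2$. As functions of these two weight vectors, $p(\x)$ and $p'(\x)$ are independent, and each has density at most $1/(\sigma|h_i(\x)|)$. Hence
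\[
\Pr\left(\x\in\cx''\right)\le\left(\frac{8Q}{\sigma|e'_i(\x)|}\right)^2 .
\]
If $|e'_i(\x)|<2$ then $e'_i(\x)^4\le4e'_i(\x)^2$. In both cases, the expectation of $1_{\cx''}(\x)\left(e'_i(\x)^2+e'_i(\x)^4\right)$ over the two weight vectors is at most $65Q^2\sigma^{-2}e'_i(\x)^2$. By \eqref{eq:delta} and \eqref{eq:proj},
\[
\E_{\bw^{3\ell-1},\bw^{3\ell}}\sum_{i\in I_\ell}\E_\x\left[1_{\cx''}\left((e'_i)^2+(e'_i)^4\right)\right]\le\frac{1560}{\sigma^2}Q^5(\delta+\alpha)\le Q^7(\delta+\alpha).
\]
So w.p.\ $1-1/Q$ the sum is at most $\delta'$. Since $\inner{\bv'_i,\phi^\ell}-g_i1_{\cx_\ell}=1_{\cx_\ell}e'_i$ and $\E\phi^\ell(\phi^\ell)^\top\preceq\E\psi\psi^\top\preceq I$, the vectors $\bv'_i$ witness the third item. The probabilities of failure add up to $6/Q$.
\end{proof}

\section{Conclusion and Future Work}

We have shown that a teacher can make an arbitrary circuit learnable without revealing its state and without knowing its structure. The results suggest the following picture.

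\begin{itemize}
\item \textbf{The hierarchy can be latent.} It is enough that the teacher's computation is hierarchical. The labels may all answer the same question.
\item \textbf{Depth sets the amount of supervision.} Three labels per layer suffice, however wide the layers are.
\item \textbf{Very deep computations need many labels.} For polynomial time at all depths, the number of labels must be nearly the number of neurons, and this number is enough.
\end{itemize}

Two questions seem to us the most pressing.
\begin{itemize}
\item Does Theorem \ref{thm:main} hold with a single generic label? We do not know. Our proof needs the weights used in a layer to be independent of the features that enter it.
\item Are circuits of depth $O(\log N)$ learnable in polynomial time from a few labels? Our upper bound is $N^{O(\log^2N)}$, and our lower bound begins just above this depth.
\end{itemize}

Our results have several limitations. The network is trained layerwise, and it uses a spectral penalty, whitening and filters, so it is not a standard residual network. The algorithm behind Theorem \ref{thm:many} is spectral. The main theorem needs quadratic neurons, and covers larger fan-in only through the richer labels of Example \ref{ex:fanin}. It also needs the mean of each label to be linear in the neurons. Lastly, every neuron must have some direct effect on the labels, although an inverse polynomial effect is enough.

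\section{Many Labels and Proof of Theorem \ref{thm:many}}\label{sec:many}

In both parts of the theorem, the labels let us estimate how similar two states of the brain are. A \emph{$(\gamma,\beta)$-similarity example} is a triple $(\x,\x',\zeta)$, where $\x,\x'\sim\cd$ are independent, $\zeta\in[-1,1]$, and
\[
\left|\E[\zeta\mid\x,\x']-\bg(\x)^\top\Gamma\bg(\x')\right|\le\beta
\]
for a fixed unknown symmetric matrix $\Gamma\succeq\gamma I$. Let
\[
D=(N+1)^{3K},\qquad R=\sqrt{DN/\epsilon},\qquad\xi=\frac{1}{4^{K+1}R},\qquad\beta=\gamma\xi^4 .
\]

\begin{lemma}\label{lem:sim}
Given i.i.d.\ $(\gamma,\beta)$-similarity examples for a Boolean brain of fan-in $K$, and examples of $y_0$, one can find $\hat f$ with $\|\hat f-f_0\|^2\le3\epsilon$ w.p.\ $1-\epsilon$, in time $\poly(N,1/\gamma,1/\epsilon)$.
\end{lemma}

\begin{proof} (of Theorem \ref{thm:many})
For the first item, take two examples $(\x,j,y)$ and $(\x',j',y')$. Let $\zeta=yy'$ if $j=j'\ne0$, and $\zeta=0$ otherwise. This is a similarity example with no bias and with $\Gamma=W^\top W/(N+1)^2$, where $W$ has rows $\bw^1,\ldots,\bw^N$. A unit vector orthogonal to all the rows except $\bw^j$ has a coordinate of size at least $1/\sqrt N$. Its inner product with $\bw^j$ therefore has density at most $\sqrt N/\sigma$. So w.p.\ $1-\epsilon$, every row is at distance at least $\epsilon\sigma/(2N^{3/2})$ from the span of the others. The reciprocals of these distances are the norms of the columns of $W^{-1}$. Hence $\|W^{-1}\|\le2N^2/(\epsilon\sigma)$, and we can take $1/\gamma=\poly(N,1/\sigma,1/\epsilon)$.

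For the second item, recall that for a standard Gaussian $\bw$,
\[
\E_\bw\left[\sign\inner{\bw,\bg(\x)}\,\sign\inner{\bw,\bg(\x')}\right]=\frac2\pi\arcsin\frac{\inner{\bg(\x),\bg(\x')}}{N}.
\]
Let $\gamma=1/N$, $\Gamma=I/N$ and $\zeta=\sin\big(\frac{\pi}{2n}\sum_{j=1}^ny_jy'_j\big)$. By Hoeffding's inequality and a union bound over at most $4^d$ pairs, $n=O((d+\ln(1/\epsilon))/\beta^2)$ labels ensure w.p.\ $1-\epsilon$ that $|\zeta-\bg(\x)^\top\Gamma\bg(\x')|\le\beta$ for all $\x,\x'$.

In both cases we apply Lemma \ref{lem:sim} and rescale $\epsilon$.
\end{proof}

\begin{proof} (of Lemma \ref{lem:sim})
We construct sets $\cx_\ell$ with $\cd(\cx_\ell)\ge1-\ell\epsilon/N$, and maps $\phi^\ell:\cx\to\reals^N$ that have norm at most $R$ and vanish outside $\cx_\ell$. For each $i\in I_\ell$ there will be $\bv_i$ such that
\begin{equation}\label{eq:unif}
\|\bv_i\|\le1\qquad\text{and}\qquad|\langle\bv_i,\phi^\ell(\x)\rangle-g_i(\x)|\le\xi\quad\text{for all }\x\in\cx_\ell .
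\end{equation}
We start from $\cx_0=\cx$ and $\phi^0(\x)=(1,\x,0,\ldots,0)$. Given $\phi=\phi^{\ell-1}$, the algorithm does the following.
\begin{enumerate}
\item Let $\z=1_{\cx_{\ell-1}}\cdot(1,\phi)^{\otimes3K}\in\reals^D$. Compute an empirical estimate $\hat\Sigma$ of $\Sigma=\E\z\z^\top$ with $\|\hat\Sigma-\Sigma\|\le\xi^4$. Let $S=\hat\Sigma+\xi^4I$ and $\psi=S^{-1/2}\z$.
\item Estimate $\E[\zeta\,\psi(\x)\psi(\x')^\top]$ to within $\beta$ in spectral norm, and let $T$ be the symmetric part of the estimate. Let the columns of $U$ be $N$ orthonormal eigenvectors of $T$ with the largest eigenvalues.
\item Let $\cx_\ell=\{\x\in\cx_{\ell-1}:\|\psi(\x)\|\le R\}$ and $\phi^\ell=1_{\cx_\ell}\cdot U^\top\psi$.
\end{enumerate}
All the averaged quantities are polynomially bounded, so polynomially many examples make all the estimates accurate w.p.\ $1-\epsilon/2$. Then $\E\psi\psi^\top\preceq I$. Consequently, step 3 discards mass at most $D/R^2=\epsilon/N$, and $\|\E[h\psi]\|\le\|h1_{\cx_{\ell-1}}\|$ for every function $h$.

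To verify \eqref{eq:unif} we reduce the error with the cubic $\theta(t)=(3t-t^3)/2$, as in \cite{Daniely}. If $g\in\{\pm1\}$ and $|t-g|\le\xi$, then $\theta(t)\in[-1,1]$ and $|\theta(t)-g|\le2\xi^2$. Fix $i\in I_\ell$. Write $g_i=F(g_{a_1},\ldots,g_{a_K})$, where $F$ is the multilinear extension of a Boolean function, and let
\[
h_i=1_{\cx_{\ell-1}}\cdot F\left(\theta(\inner{\bv_{a_1},\phi}),\ldots,\theta(\inner{\bv_{a_K},\phi})\right).
\]
On $[-1,1]^K$ the function $F$ is $1$-Lipschitz in each coordinate, so $|h_i-g_i|\le2K\xi^2$ on $\cx_{\ell-1}$. The coefficients of $F$ have $\ell^1$ norm at most $2^{K/2}$, and those of $\theta$ have $\ell^1$ norm $2$. Hence $h_i=\inner{\bb_i,\z}$ with $\|\bb_i\|\le4^K$. Equivalently, $h_i=\inner{\ba_i,\psi}$ for $\ba_i=S^{1/2}\bb_i$.

For every $k\in[N]$ let $\bc_k=\E[g_k\psi]$, so that $\|\bc_k\|\le1$. We have
\[
\bc_i-\ba_i=\E[(g_i-h_i)\psi]+S^{-1/2}(\Sigma-S)\bb_i .
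\]
Since $\|S^{-1/2}\|\le\xi^{-2}$ and $\|\Sigma-S\|\le2\xi^4$, it follows that $\|\bc_i-\ba_i\|\le(2K+2\cdot4^K)\xi^2$.

Let $C$ have columns $\bc_1,\ldots,\bc_N$. The bias and the estimation error together give $\|T-C\Gamma C^\top\|\le2\beta$. As $C$ has rank at most $N$, the $(N+1)$'th eigenvalue of $T$ is at most $2\beta$. Thus, for every unit vector $\bu$ orthogonal to the columns of $U$,
\[
\gamma\inner{\bu,\bc_i}^2\le\bu^\top C\Gamma C^\top\bu\le4\beta .
\]
That is, $\|\bc_i-UU^\top\bc_i\|\le2\xi^2$. Take $U^\top\bc_i$ as the new vector $\bv_i$. On $\cx_\ell$ we obtain
\[
|\langle\bv_i,\phi^\ell\rangle-g_i|\le R\,\|UU^\top\bc_i-\ba_i\|+2K\xi^2\le(2+4K+2\cdot4^K)R\xi^2\le4^{K+1}R\xi^2=\xi .
\]
This completes the induction.

After $r$ layers, the vector $\bv=\sum_iw^0_i\bv_i$ lies in the unit ball and satisfies $\|\inner{\bv,\phi^r}-f_0\|^2\le\xi^2+\epsilon\le2\epsilon$. We output the least squares fit of $y_0$ on $\phi^r$ over the unit ball. With polynomially many examples, its excess risk is at most $\epsilon$ w.p.\ $1-\epsilon/2$.
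\end{proof}

\section{A Brain That Keeps a Secret and Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The brain will pass a long secret key through a chain of injective maps that are selected by the input. A readout is a sum over the links of the chain, and each link contributes few bits to it. Following \cite{BHK}, we then make lossy all the maps that the test input does not use.

\paragraph{The brain.}
We identify bits with signs. Let $\kappa$ be a power of two and let $b=\kappa^4$. Let $n=\kappa^e$ and $t\le\kappa$, where $e$ and $t$ are chosen below. Draw independently
\begin{itemize}
\item a uniform key $\bk=(\bk_1,\ldots,\bk_n)\in(\{0,1\}^b)^n$;
\item circuits $F_{\ell,j}\sim\mathsf{Inj}$, for $\ell\in[t]$ and $j\in[\kappa]$;
\item uniform matrices $H_{\ell,i}\in\mathbb{F}_2^{b\times b'}$, for $\ell\in[t]$ and $i\in[n]$.
\end{itemize}
An input consists of a path $(j_1,\ldots,j_t)\in[\kappa]^t$ and a vector $\z\in\mathbb{F}_2^{bn}$. The brain computes
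\[
\bk^0=\bk,\qquad\bk^\ell_i=H_{\ell,i}F_{\ell,j_\ell}(\bk^{\ell-1}_i),\qquad g_N=(-1)^{\langle\bk^t,\z\rangle}.
\]
Apart from the inputs, the neurons fall into groups $0,\ldots,t+1$. Group $0$ consists of constants, including the key. For $\ell\in[t]$, group $\ell$ evaluates all $\kappa$ circuits $F_{\ell,j}$ on each block, selects one according to $j_\ell$, and multiplies by $H_{\ell,i}$. Its neurons are functions of $(\bk^{\ell-1},j_\ell)$. Group $t+1$ computes the inner product, and its neurons are functions of $(\bk^t,\z)$.

After padding with constants, the size is $N=n\kappa^{c_1}$ for a constant $c_1$ that does not depend on $e$. Fix an integer $e$ such that $n\ge N^{1-a}$. It suffices to treat this $n$, since a learner may ignore labels. The depth is at most $c_2t\log_2\kappa$ for a constant $c_2$. Take $t=\min(\kappa,\lfloor r/(c_2\log_2\kappa)\rfloor)$, which tends to infinity.

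Run a learner that uses $m=\poly(\kappa)$ examples, and test it on a fresh input $(j_1^*,\ldots,j^*_t,\z^*)$. We show that it predicts correctly w.p.\ at most $\frac12+o(1)$, on average over the brain. This implies the first part of the theorem.

\paragraph{Three changes to the experiment.}
First, truncate the weights to $[-\kappa,\kappa]$ and round them toward zero to multiples of $2^{-\kappa}$. The truncation has no effect w.p.\ $1-o(1)$. The rounding moves each readout $\inner{\bw^j,\bg(\x)}$ by at most $N2^{-\kappa}$. Under the natural coupling, it therefore changes a given label w.p.\ at most $N2^{-\kappa}$. For majorities this holds because the readout is a Gaussian of variance $N$. So the probability of success changes by at most $mnN2^{-\kappa}+o(1)=o(1)$. Now, for large $\kappa$, the contribution of one group to one readout takes at most $2^{3\kappa}$ values.

Second, draw $F_{\ell,j}$ from $\mathsf{Los}$ whenever $j\ne j^*_\ell$. For fixed weights and a fixed test path, the experiment is computable from the circuits in polynomial size. By a hybrid argument over at most $t\kappa$ circuits, the probability of success changes by $o(1)$.

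Third, condition on the event that no training input has the path $(j_1^*,\ldots,j^*_t)$. This event fails w.p.\ at most $m\kappa^{-t}=o(1)$.

\paragraph{What the sample reveals.}
Fix all the randomness except $\bk$ and $\z^*$, including the coins of the learner and of the labels. Let $\bk^{*\ell}$ be the keys along the test path. Let $V(\bk)$ be the list of
\begin{itemize}
\item the contributions of group $0$ to the $n$ readouts;
\item the contributions of group $\ell$ to the $n$ readouts on $(\bk^{*(\ell-1)},j)$, for all $\ell\in[t]$ and $j\in[\kappa]$;
\item the values $F_{\ell,j}(\bk^{*(\ell-1)}_i)$, for all $\ell\in[t]$, $j\ne j^*_\ell$ and $i\in[n]$.
\end{itemize}
By lossiness, $V$ takes at most $2^{3\kappa n(1+t\kappa)+nt\kappa^2}\le2^{5n\kappa^3}$ values.

The list $V(\bk)$ determines all the training labels. Indeed, suppose that a training path first leaves the test path at step $\ell$. The contributions of groups $0,\ldots,\ell$ appear in the list. The list also determines the key $\bk^\ell$ of this input, and hence all the neurons in the later groups, including the target.

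Thus the prediction is a function of $V(\bk)$ and $\z^*$. Define
\[
u_v(\z)=\E_\bk\left[1_{V(\bk)=v}\cdot(-1)^{\langle\bk^{*t},\z\rangle}\right].
\]
The correlation of the prediction with the correct answer is at most $\sum_v\E_\z|u_v(\z)|$. Let $\tilde\bk$ be an independent copy of $\bk$. By the Cauchy--Schwarz inequality and the orthogonality of characters,
\[
\Big(\sum_v\E_\z|u_v(\z)|\Big)^2\le2^{5n\kappa^3}\sum_v\E_\z u_v(\z)^2\le2^{5n\kappa^3}\Pr_{\bk,\tilde\bk}\left(\bk^{*t}=\tilde\bk^{*t}\right).
\]

Finally, we average over the matrices $H_{\ell,i}$. The $i$'th blocks of $\bk$ and $\tilde\bk$ are equal w.p.\ $2^{-b}$. If they differ before step $\ell$, the injective map $F_{\ell,j^*_\ell}$ keeps them distinct, and $H_{\ell,i}$ merges them w.p.\ $2^{-b}$. Given the circuits, different blocks are independent. By Jensen's inequality, the square of the average correlation is therefore at most
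\[
\left(2^{5\kappa^3}(t+1)2^{-\kappa^4}\right)^n=o(1).
\]
This proves the first part of the theorem.

For the second part, choose $c>0$ so small that $N^c\le\kappa^{c_0/2}$ and $c\le1/(4c_2)$. Then $t=\lfloor r/(c_2\log_2\kappa)\rfloor$, and a learner that runs in time $2^{cr}$ uses $m\le\kappa^{t/2}$ examples. The whole experiment has size $2^{O(\kappa^{c_0/2})}$. Hence each of the three changes still costs $o(1)$, and the rest of the argument does not depend on $m$. \qed

\begin{thebibliography}{99}

\bibitem{Abbe} E.~Abbe, E.~Boix-Adser\`a, M.~Brennan, G.~Bresler and D.~Nagaraj. The staircase property: How hierarchical structure can guide deep learning. In \emph{NeurIPS}, 2021.

\bibitem{AZL} Z.~Allen-Zhu and Y.~Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. In \emph{COLT}, 2023.

\bibitem{BCH} P.~Beame, S.~Cook and H.~J. Hoover. Log depth circuits for division and related problems. \emph{SIAM Journal on Computing}, 15(4), 1986.

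\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. In \emph{STOC}, 2004.

\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BHK} M.~Braverman, A.~Hassidim and Y.~T. Kalai. Leaky pseudo-entropy functions. In \emph{Innovations in Computer Science}, 2011.

\bibitem{CFPS} X.~Chen, A.~Fatehpuria, S.~Patel and R.~Servedio. Learning depth-3 circuits with polynomial savings. arXiv:2609.18166, 2026.

\bibitem{Daniely} A.~Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

\bibitem{RedEx} A.~Daniely, M.~Schain and G.~Yehudai. RedEx: Beyond fixed representation methods via convex optimization. arXiv:2401.07606, 2024.

\bibitem{DSV} A.~Daniely, N.~Srebro and G.~Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. arXiv:2302.07426, 2023.

\bibitem{DP} Y.~Dodis and K.~Pietrzak. Leakage-resilient pseudorandom functions and side-channel attacks on Feistel networks. In \emph{CRYPTO}, 2010.

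\bibitem{FGKRS} D.~M. Freeman, O.~Goldreich, E.~Kiltz, A.~Rosen and G.~Segev. More constructions of lossy and correlation-secure trapdoor functions. In \emph{PKC}, 2010.

\bibitem{Freund} Y.~Freund, M.~Kearns, D.~Ron, R.~Rubinfeld, R.~Schapire and L.~Sellie. Efficient learning of typical finite automata from random walks. In \emph{STOC}, 1993.

\bibitem{GHS} U.~Ghai, E.~Hazan and Y.~Singer. Exponentiated gradient meets gradient descent. In \emph{ALT}, 2020.

\bibitem{Joshi} N.~Joshi, R.~Magen, N.~Srebro, N.~Tsilivis and G.~Vardi. Learning to think from multiple thinkers: How chain-of-thought heterogeneity affects efficient learnability. arXiv:2604.24737, 2026.

\bibitem{KV} M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{Journal of the ACM}, 41(1), 1994.

\bibitem{LSS} R.~Livni, S.~Shalev-Shwartz and O.~Shamir. On the computational efficiency of training neural networks. In \emph{NeurIPS}, 2014.

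\bibitem{Malach} E.~Malach. Auto-regressive next-token predictors are universal learners. In \emph{ICML}, 2024.

\bibitem{NR} M.~Naor and O.~Reingold. Number-theoretic constructions of efficient pseudo-random functions. \emph{Journal of the ACM}, 51(2), 2004.

\bibitem{PW} C.~Peikert and B.~Waters. Lossy trapdoor functions and their applications. In \emph{STOC}, 2008.

\bibitem{RSS} A.~Rakhlin, O.~Shamir and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In \emph{ICML}, 2012.

\bibitem{Ren} Y.~Ren, Y.~Dandi, F.~Krzakala and J.~D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

\bibitem{RS} R.~Rivest and R.~Sloan. A formal model of hierarchical concept learning. \emph{Information and Computation}, 114(1), 1994.

\bibitem{ST} D.~Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

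\bibitem{TT} R.~J. Tibshirani and J.~Taylor. Degrees of freedom in lasso problems. \emph{Annals of Statistics}, 40(2), 2012.

\bibitem{Wies} N.~Wies, Y.~Levine and A.~Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. In \emph{ICLR}, 2023.

\end{thebibliography}

\end{document}
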